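# The Price of Single Sampling for Clipped SGD on Convex $(L_0,L_1)$-Smooth Functions with Relative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaash, Levy and Carmon analyze clipped SGD on convex $(L_0,L_1)$-smooth functions using two gradient samples per step, and ask what happens with one. We answer this question when the noise is bounded by a constant plus $\rho\le 1/8$ times the gradient norm. Let $K=L_1R$, where $R$ bounds the initial distance to a minimizer. If $\rho=O(K^{-1/6})$, one sample gives their guarantee up to logarithmic factors. For fixed $\rho>0$, two samples still give that guarantee after $\widetilde O(K^2)$ steps. However, single-sample clipped SGD with fixed parameters and no projection then needs $e^{\Theta(K)}$ steps in the worst case. Among all single-sample, unprojected methods whose step size is a fixed function of the current sample's norm, the best needs $e^{\Theta(\sqrt K)}$ steps.

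## 1 Introduction

Clipping a stochastic gradient multiplies it by a factor that depends on its own norm. The factor is therefore correlated with the noise, and the expected update need not be parallel to the gradient. We determine the cost of this correlation under the smoothness condition that Zhang et al. [2] proposed to explain why clipping works.

**Definition 1.** A twice-differentiable $f:\mathbb R^d\to\mathbb R$ is *$(L_0,L_1)$-smooth* when $\|\nabla^2 f\|\le L_0+L_1\|\nabla f\|$ everywhere.

At distance $R$ from a minimizer, such a function can have gradient norm exponential in $K:=L_1R$. For convex $f$ and $\sigma$-sub-Gaussian noise, Gaash, Levy and Carmon [1] show that clipped SGD avoids this exponential. It reaches optimality gap
$$\widetilde O\Big(\frac{L_0R^2}{T}+\frac{\sigma R}{\sqrt T}\Big)\qquad\text{once } T\ge\widetilde\Omega(K^2). \tag{1}$$
Their method uses *double sampling*: the clipping factor is computed from a second, independent stochastic gradient. Their experiments show no benefit from the second sample, and they ask whether it can be removed.

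**Motivation for studying relative noise.** When gradient norms span a range of $e^K$, a constant noise bound requires exponentially small relative error at the top of that range. It is natural to also allow noise of size $\rho\|\nabla f(x)\|$ for a small $\rho$. There are thus two ways to improve (1): remove the second sample, or allow relative noise. We show that either one is possible, and we determine how far they can be combined.

**Our contribution.** We assume unbiased noise of norm at most $\sigma+\rho\|\nabla f(x)\|$ with $\rho\le1/8$. A *single-sample rule* is an iteration $x_{t+1}=x_t-\gamma(\|g_t\|)g_t$, where $g_t$ is a stochastic gradient. The function $\gamma$ may depend on the horizon and on all problem parameters, but not on $t$.

- We prove that every single-sample rule needs $\exp(\Omega(\min\{\rho^6K,\rho^2\sqrt K\}))$ steps to reach a gap below $L_0R^2$, once this minimum exceeds a universal constant. This holds with $\sigma=0$ and for any way of forming the output. For clipping, implicit clipping and normalization, the bound is $\exp(\Omega(\rho^6K))$.
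- We match both exponents up to constant factors. Clipping attains $\rho^6K$, and a rule with piecewise constant step size attains $\rho^2\sqrt K$.
- We show that double sampling satisfies (1) for every $\rho\le1/8$. The second sample can therefore give an exponential speedup.
- We show that single-sample clipped SGD satisfies (1) when $\rho=O(K^{-1/6})$. The case $\rho=0$ answers the question of [1] for unprojected standard clipping, up to logarithmic factors.

Section 2 reviews earlier work, Section 3 states the results and sketches their proofs, and Section 4 discusses what remains open. Complete proofs are in the appendices.

## 2 Related work

**Convex $(L_0,L_1)$-smooth optimization.** Deterministic bounds with polynomial dependence on $K$ appear in [3, 4]. For additive sub-Gaussian noise, Rudomanov et al. [6] improve on [1] and determine the optimal oracle complexity, $\Theta(\sqrt{L_0R^2/\epsilon}+K+\sigma^2R^2\epsilon^{-2}\log\frac1\delta)$. The accelerated stage of their method also uses two samples per step. Yang et al. [15] use the same device for non-convex problems.

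**Guarantees with a single sample.** El Bakkali El Kadi et al. [5] analyze ordinary clipped SGD under additive heavy-tailed noise. With bounded variance, their stochastic term is $\sigma R\sqrt{K/T}$ up to logarithms, and they show that it is tight for fixed parameters. Theorem 2 removes the factor $\sqrt K$ for light tails.

Lobanov and Koloskova [7] obtain polynomial bounds under a strong growth condition, assuming that every sample function is convex and generalized smooth. Our hard oracles satisfy strong growth with constant $1+\rho^2$. Theorem 1 therefore shows that their assumptions on the samples cannot be replaced by the same assumptions on $f$ alone.

**Lower bounds from clipping bias.** Koloskova et al. [8] use two-point noise to prove error floors under bounded variance. Faw et al. [9] show that clipping and normalization can fail when multiplicative noise is large. Zhou and Chen [11] observe that a sample-dependent denominator can rotate the mean update.

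The closest work is that of Crawshaw and Liu [10]. They study our noise model and step sizes that are functions of the current sample. They prove a nearly quadratic lower bound for non-convex problems, by showing that a rule is either slow or can be forced into a biased random walk. Like them, we adapt the noise to the rule. Our objectives are convex, our bounds are exponential, and our noise is so small that every negative stochastic gradient is a descent direction.

**Techniques.** Gupta et al. [12] use separable functions with geometrically decaying weights to make the path of gradient descent much longer than its displacement. We convert this excess length into displacement in new coordinates, and then repeat. Ruling out long steps by oscillation and short steps by a linear piece goes back to [2]. Lemma 10 restarts its comparison from earlier iterates, in the spirit of last-iterate analyses [14].

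## 3 Analysis

**Notation.** Norms are Euclidean and logarithms are natural. We write $G_t=\|\nabla f(x_t)\|$ and $\Delta_t=f(x_t)-f(x^\star)$. Asymptotic notation hides universal constants, and tildes also hide logarithmic factors.

**Problem setting.** Let $L_0,L_1,R>0$ with $K=L_1R\ge1$. Let $\sigma\ge0$ and $0\le\rho\le1/8$.

**Assumption 1.** The function $f$ is convex and $(L_0,L_1)$-smooth, and has a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$.

**Assumption 2.** Each call to the oracle $\mathcal G$ uses fresh randomness. For every $x$, we have $\mathbb E\,\mathcal G(x)=\nabla f(x)$ and, almost surely,
$$\|\mathcal G(x)-\nabla f(x)\|\le\sigma+\rho\|\nabla f(x)\|.$$

**Notes on our assumptions.** With $\rho=0$, Assumption 2 is the bounded noise model of [1]. Our lower bound uses $\sigma=0$, so it applies for every $\sigma$. It also applies to weaker models that only bound the relative variance.

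**Algorithms.** A *rule* is a function $\gamma:[0,\infty)\to\mathbb R$.

> **Algorithm 1: SGD with rule $\gamma$.** For $t=0,\dots,T-1$:
> 1. Draw $g_t^c\leftarrow\mathcal G(x_t)$.
> 2. Under *single sampling*, set $g_t=g_t^c$. Under *double sampling*, draw a new $g_t\leftarrow\mathcal G(x_t)$.
> 3. Set $x_{t+1}=x_t-\gamma(\|g_t^c\|)\,g_t$.

We call a rule *regular* if $\gamma(s)>0$ for $s>0$ and $v\mapsto\log\gamma(e^v)$ is concave. Standard clipping $\eta\min\{1,c/s\}$, implicit clipping $\eta/(1+s/c)$ and normalization $\eta/s$ are regular for all $\eta,c>0$. This includes all three non-adaptive step sizes of [1].

For the upper bounds, fix $\delta\in(0,1)$ and set
$$\iota=\log\frac{4T}{\delta},\qquad c=\frac{64}{L_1}\max\Big\{L_0,\frac{\sigma\sqrt T}{R}\Big\},\qquad h=\frac{1}{10^6\iota^3},\qquad \eta=\frac{h}{L_1c}.$$
Let $\gamma_{\rm clip}(s)=\eta\min\{1,c/s\}$. With $J=1+\rho^2\sqrt K$ and $n_0=6\rho^2K+\log K+4$, define the *staircase rule*
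$$\gamma_{\rm stair}(s)=\begin{cases}\eta\, e^{-J\lceil \log(s/c)/J\rceil}& \text{if } c<s\le ce^{n_0},\\ \gamma_{\rm clip}(s)&\text{otherwise.}\end{cases}$$
As in [1], the output $\bar x$ is the average of $x_t$ over $\mathcal T_2=\{t<T:\|g_t^c\|<c\}$, or $x_0$ if this set is empty.

| method | sampling | rule | exponent $\Lambda$ |
|---|---|---|---|
| double-sample clipping | double | $\gamma_{\rm clip}$ | $0$ |
| single-sample clipping | single | $\gamma_{\rm clip}$ | $\rho^6K$ |
| staircase | single | $\gamma_{\rm stair}$ | $\rho^2\sqrt K$ |

*Table 1: The methods analyzed in Theorem 2.*

### 3.1 Lower bound for single sampling

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\gamma$ be any rule, and set*
$$\Lambda=\begin{cases}\rho^6K&\text{if }\gamma\text{ is regular},\\ \min\{\rho^6K,\ \rho^2\sqrt K\}&\text{otherwise.}\end{cases}$$
*Suppose $\Lambda\ge C$ and $1\le T\le e^{\Lambda/C}$. Run Algorithm 1 with single sampling, and let $\hat x$ be any, possibly randomized, function of the iterates and stochastic gradients. Then some instance of dimension at most $K$ satisfies Assumptions 1 and 2 with $\sigma=0$ and has*
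$$\mathbb P\big(f(\hat x)-f(x^\star)\ge L_0R^2\big)\ge \tfrac13 .$$

**Proof sketch** (full proof in Appendices C and D). Take $L_0=L_1=1$ and consider clipping first. A two-point noise distribution of relative size $\rho$ changes the clipping factor by a relative amount of order $\rho$. This tilts the mean update by an angle $\theta\approx\rho^2$, in a direction of our choice.

We use a separable function whose coordinates have geometrically decreasing slopes, so that gradient steps minimize them one at a time. Group the coordinates into blocks of size $W$. Clearing a block whose coordinates all equal $z$ takes a path of length about $Wz$, although the block has norm only $\sqrt Wz$. Along this path we tilt the updates into the next block, which acquires norm about $\theta Wz$. If $W$ is a large multiple of $\theta^{-2}$, each block triples the distance to $x^\star$.

The first block starts at $z\approx K/\sqrt W\approx\theta K$. Over this distance, $(1,1)$-smoothness allows slopes up to $e^{\theta K}$. There is thus room for about $\theta K$ coordinates, or $\theta^3K\approx\rho^6K$ blocks. The steps have bounded length, so clearing the last block takes exponential time.

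A general rule can avoid bias on an interval of gradient norms by being constant there. It must then drop faster elsewhere, and it cannot stay constant over a ratio larger than $2T$ without stalling or oscillating. We place the slopes where it drops. This gives about $\min\{\rho^6K,\rho^4K/\log T\}$ blocks, and comparing this number with $\log T$ gives the exponent.

### 3.2 Matching upper bounds

**Theorem 2.** *There is a universal constant $C$ with the following property. Suppose Assumptions 1 and 2 hold, and run a method from Table 1 for $T\ge Ce^{C\Lambda}\iota^3K^2$ steps, with $\Lambda$ as in the table. With probability at least $1-\delta$,*
$$f(\bar x)-f(x^\star)\le Ce^{C\Lambda}\iota^3\Big(\frac{L_0R^2}{T}+\frac{\sigma R}{\sqrt T}\Big).$$

**Proof sketch** (full proof in Appendices E and F). For double sampling we follow the argument of [1]. For single sampling we split the run at the first time that $G_t<c/8$.

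Before that time, every step decreases $f$. A bias of angle $\theta$ can push the iterate away from $x^\star$ only if $\Delta_t\lesssim\theta G_t\|x_t-x^\star\|$. In that case, little path length remains at the current scale of the gradient norm. Each scale therefore multiplies the distance by at most $1+O(\theta^2)$. Smoothness shows that only the lowest $O(\rho^2K+\log K+1)$ scales can contribute. Under clipping, almost all of them have $\theta\approx\rho^2$. Under the staircase rule, a fraction $O(1/J)$ have $\theta\approx\rho$, and almost all others have no bias.

After that time, we show that with high probability no sample is clipped again. The method is then plain SGD.

**Light-tailed noise.** An unbiased $\sigma$-sub-Gaussian oracle can be coupled to an unbiased oracle with noise bounded by $3\sigma\sqrt{\log(T/\delta)}$, so that they agree on $T$ queries with probability at least $1-\delta$ ([13, Appendix A]; see [1, Lemma 4]). Theorem 2 with $\rho=0$ therefore gives (1) for single-sample clipping under the sub-Gaussian assumption of [1].

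**Corollary 1.** *Let $\sigma=0$. Let $T_{\rm any}$ be the least $T$ for which some single-sample rule and output achieve gap below $L_0R^2$ with probability at least $3/4$ on every instance. Define $T_{\rm clip}$ in the same way for standard clipping with freely chosen $\eta$ and $c$. If $K$ is sufficiently large and $(\log K/K)^{1/6}\le\rho\le1/8$, then*
$$\log T_{\rm clip}=\Theta(\rho^6K),\qquad \log T_{\rm any}=\Theta\big(\min\{\rho^6K,\ \rho^2\sqrt K\}\big).$$
*For smaller $\rho$, both are bounded by a polynomial in $K$. With double sampling, $\widetilde O(K^2)$ steps suffice for all $\rho\le1/8$.*

*Proof.* Theorem 2 gives $\log T=O(\Lambda+\log K)$ for each single-sample method, as well as the last claim. In the stated range, both $\rho^6K$ and $\rho^2\sqrt K$ are at least $\log K$. Hence the term $\log K$ is absorbed, and Theorem 1 applies. ∎

## 4 Conclusion

Under small relative noise, single-sample rules have polynomial complexity in $K$ exactly when $\rho=O((\log K/K)^{1/6})$. Double sampling has no such restriction for $\rho\le1/8$.

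Theorem 1 concerns a class of iterations and is not an oracle lower bound. It does not cover step size schedules, momentum, projection, or the AdaGrad-type methods of [1]. Its constant is also very large, so it does not conflict with the experiments of [1]. It would be interesting to know whether the same growth occurs under the sampling noise of a natural learning problem, and whether it occurs for coordinate-wise clipping.

## A Lemmas for $(L_0,L_1)$-smooth functions

Replacing $f(x)$ by $(L_1^2/L_0)f(x/L_1)$, and rescaling the oracle and the rule accordingly, leaves $K$, $\rho$ and both theorems unchanged. Throughout the appendices we therefore take $L_0=L_1=1$ and $R=K$.

The following facts are known up to constants [3, 6].

**Lemma 1.** *Suppose Assumption 1 holds. Write $G=\|\nabla f(x)\|$ and $\Delta=f(x)-f(x^\star)$.*

*(a) If $\|v\|=r$, then $\|\nabla f(x+v)-\nabla f(x)\|\le(1+G)(e^r-1)$ and*
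$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+(1+G)(e^r-1-r).$$
*In particular, $\Delta_0\le e^K$.*

*(b) $G^2\le4(1+G)\Delta$. In particular, $G\le8\Delta$ if $G\ge1$.*

*(c) If $G\ge1$, then $\langle\nabla f(x),x-x^\star\rangle\ge G(\log G-1)$.*

*(d) If the gradients at $x$ and $y$ have norm at most $c$, where $c\ge1$, then*
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/(4c).$$

*Proof.* Part (a) follows from Grönwall's inequality along the segment, and one integration. Note that $e^r-1-r\le r^2$ for $r\le1$.

For (b), take $v=-\nabla f(x)/(2+2G)$ in (a).

For (c), let $y=x^\star+(\log G)\nabla f(x)/G$. Convexity and (a) at $x^\star$ give $\langle\nabla f(x),y-x\rangle\le f(y)-f(x^\star)\le G$, which rearranges to the claim.

For (d), let $d=\nabla f(x)-\nabla f(y)$ and $v=-d/(4c)$. Then
$$f(y)+\langle\nabla f(y),x+v-y\rangle\le f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+2c\|v\|^2.$$
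Thus $f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\|d\|^2/(8c)$. Exchange $x$ and $y$ and add. ∎

Our hard instances are built from a smoothed hinge of slope $w>0$:
$$q_w(y)=\min\{w,(e^y-1)_+\},\qquad \psi_w(y)=\int_{y-1}^y q_w,\qquad \phi_w(y)=\int_0^y\psi_w .$$
Since $0\le q_w'\le1+q_w$ almost everywhere, we have $0\le\psi_w'\le1+\psi_w$. So $\phi_w$ is convex, twice continuously differentiable and $(1,1)$-smooth. The same holds for sums of $(1,1)$-smooth convex functions of separate coordinates.

The function $\phi_w$ vanishes on $(-\infty,0]$, and $0\le\psi_w\le w$. For $y\ge1+\log(1+w)$ we have $\psi_w(y)=w$, and we say that the coordinate is *saturated*.

**Lemma 2.** *Let $y_{t+1}=y_t-\tau_t\psi_w(y_t)$ with $\tau_t\ge0$ and $y_0\le z$, where $z>0$. If $S=\sum_{t<n}\tau_t\ge2z/w$, then $\psi_w(y_n)\le e^2\max\{1,2/S\}$.*

*Proof.* We have $\psi_w(y)\le e^y$, so assume $y_n>2$. For $y\ge2$, we have $\psi_w(y)\ge q_w(y-1)\ge\min\{w,e^{y-2}\}$. As $\psi_w$ is nondecreasing, $\tau_t\le\int_{y_{t+1}}^{y_t}dy/\psi_w(y)$. Summing gives $S\le z/w+e^{2-y_n}$. Hence $e^{y_n}\le2e^2/S$. ∎

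## B Lemmas on probability

**Lemma 3.** *Let $Z_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[Z_t\mid\mathcal F_t]=0$. Suppose that, given $\mathcal F_t$, it lies in an interval of length $2\nu_t$, where $\nu_t$ is $\mathcal F_t$-measurable. For $\lambda,y>0$, with probability at least $1-e^{-\lambda y}$,*
$$\sum_{t<n}Z_t\le y+\frac\lambda2\sum_{t<n}\nu_t^2\qquad\text{for all } n.$$

*Proof.* By Hoeffding's lemma, $\exp\sum_{t<n}(\lambda Z_t-\lambda^2\nu_t^2/2)$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma 4.** *Let $e_{t+1}=\tilde e_t-\zeta_t$, where the vectors $e_t,\tilde e_t$ and a scalar $a_t\ge0$ are $\mathcal F_t$-measurable. Suppose that, for constants $\nu\ge0$ and $\omega\ge1$,*
$$\|\tilde e_t\|^2\le\|e_t\|^2-a_t,\qquad \mathbb E[\zeta_t\mid\mathcal F_t]=0,\qquad \|\zeta_t\|^2\le\nu^2+\frac{a_t}{200\omega}.$$
*For each $n$, with probability at least $1-e^{-\omega}$, we have $\sum_{t<n}a_t\le Q:=2\|e_0\|^2+200\omega n\nu^2$.*

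*Proof.* Condition on $\mathcal F_0$. The case $Q=0$ is trivial. Let $V_t=\|e_t\|^2+\sum_{s<t}a_s$, so that
$$V_{t+1}\le V_t-2\langle\tilde e_t,\zeta_t\rangle+\|\zeta_t\|^2.$$
Let $n'$ be the first $t\le n$ with $V_t>Q$, or $n$ if there is none. For $t<n'$, we have $\|\tilde e_t\|^2+\sum_{s\le t}a_s\le Q$. Therefore
$$\sum_{t<n'}\Big(\nu^2+\frac{a_t}{200\omega}\Big)\le\frac{Q}{100\omega}.$$
Apply Lemma 3 to $Z_t=-2\langle\tilde e_t,\zeta_t\rangle\mathbf 1\{t<n'\}$, for which $\sum_t\nu_t^2\le Q^2/(25\omega)$. Take $y=Q/5$ and $\lambda=5\omega/Q$. With probability at least $1-e^{-\omega}$,
$$V_{n'}\le Q/2+Q/5+Q/10+Q/100<Q.$$
On this event, $n'=n$ and $V_n\le Q$. ∎

## C Lemmas for proving Theorem 1

Set
$$\kappa=\rho/12,\qquad m=2^{-25}\kappa^2K,\qquad \ell=4m,\qquad D=\log(2T).$$
The hypotheses of Theorem 1 give $\rho^6K\ge C$ and $D\le2\Lambda/C\le2\rho^6K/C$. In particular, $K\ge C$, $\rho\ge K^{-1/6}$ and $m=\Omega(K^{2/3})$. For sufficiently large $C$, it follows that
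$$m\ge\kappa^{-2},\qquad D\le m/5,\qquad 96KT\le\rho e^m,\qquad 1+\log(1+4K)\le K/4. \tag{2}$$
Every $\phi_w$ with $w\le e^{3m}$ is saturated on $[\ell,\infty)$.

In this appendix we assume that
$$\ell/T<s\gamma(s)<2\ell\qquad\text{for all } s\in[e^m,e^{3m}]. \tag{3}$$
Appendix D handles rules that violate (3). We first find many gradient norms at which $\gamma$ drops.

**Lemma 5.** *There exist $\beta\in[\kappa/2,1]$, $N\le m$ and $s_1>\dots>s_N$ such that*
$$s_j\ge20s_{j+1},\qquad s_je^{\pm\kappa}\in[e^{2m},e^{3m}],\qquad \gamma(s_je^{-\kappa})\ge e^\beta\gamma(s_je^{\kappa}),$$
*and $N\beta^2\ge m/(10D+50\kappa^{-2})$. If $\gamma$ is regular, we can ensure $N\beta^2\ge m\kappa^2/50$.*

*Proof.* Let $\chi(v)=-\log\gamma(e^v)$. By (3),
$$|\chi(v')-\chi(v)-(v'-v)|\le D\qquad\text{for } v,v'\in[m,3m].$$
Choose $\omega\in[3,4]$ that is an integer multiple of $2\kappa$. Take $n=\lfloor m/4\rfloor\ge m/5$ consecutive cells of length $\omega$ in $[2m,3m]$, and let $y_i$ be the increment of $\chi$ over cell $i$. Then $y_i\le D+4$ and $\sum_iy_i\ge3n-D\ge2n$.

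For $y\ge1$, let $M(y)=|\{i:y_i\ge y\}|$ and $\beta(y)=\min\{1,\kappa y/2\}$. We have
$$\int_1^{D+4}M(y)\,dy=\sum_i(y_i-1)_+\ge n,\qquad \int_1^{D+4}\frac{dy}{\beta(y)^2}\le D+5\kappa^{-2}.$$
So some $y\ge1$ has $M(y)\beta(y)^2\ge n/(D+5\kappa^{-2})$.

If $\gamma$ is regular, then $\chi$ is convex, and every cell has
$$y_i\ge\omega\,\frac{\chi(2m)-\chi(m)}m\ge1.$$
In this case we take $y=1$ instead, so that $M(y)\beta(y)^2=n\kappa^2/4$.

Set $\beta=\beta(y)$. Each cell with $y_i\ge y$ contains an interval of length $2\kappa$ on which $\chi$ increases by at least $2\kappa y/\omega\ge\beta$. Keep every second such cell, and let the $\log s_j$ be the midpoints of their intervals. There are at least $M(y)/2$ midpoints, and they are at least $3>\log20$ apart. ∎

**The function.** Let $\theta=\kappa\beta$, so that $\kappa^2/2\le\theta\le\kappa$. Choose an even integer $W$ with $2^{28}\le\theta^2W\le2^{29}$, and let $B=\lfloor N/W\rfloor$. Appendix D shows that $B\ge1$.

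With $s_{N+1}=0$, define $w_j=(s_j^2-s_{j+1}^2)^{1/2}$. Then $e^m\le w_j\le s_j$ and $w_j\ge16w_{j+1}$. Define
$$f(x)=\sum_{j=1}^{BW}\phi_{w_j}(x^{(j)}),\qquad x^\star=0.$$
Block $b$ is $I_b=\{(b-1)W+1,\dots,bW\}$, and $u_b=\mathbf 1_{I_b}/\sqrt W$. We start at $x_0=(K/2)u_1$. Its nonzero coordinates equal
$$z_1=\frac{K}{2\sqrt W}\ge2^{-17}\kappa^2K=64\ell.$$

The *phase* of $x$ is the smallest $b$ such that $x^{(j)}\ge\ell$ for some $j\in I_b$, or $\infty$ if there is none. At a point of finite phase, some coordinate is saturated, so
$$e^m\le\|\nabla f(x)\|\le s_1\le e^{3m}. \tag{4}$$

**The oracle.** Write $g=\nabla f(x)$ and $G=\|g\|$, and let $b$ be the phase of $x$. Call $x$ *noisy* if $b<B$ and $|\log(G/s_j)|\le\kappa/2$ for some $j$. At all other points the oracle returns $g$.

At a noisy point, consider
$$v(\alpha)=g+\alpha\big(g+\tfrac12Gu_{b+1}\big).$$
For $|\alpha|\le1$, we have $\big|\|v(\alpha)\|/G-1-\alpha\big|\le|\alpha|/2$. Also, $\pm(s_je^{\pm\kappa}/G-1)\in[0.45\kappa,1.6\kappa]$. By continuity, there are $\alpha^-<0<\alpha^+$ with
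$$\|v(\alpha^\pm)\|=s_je^{\pm\kappa},\qquad \kappa/4\le|\alpha^\pm|\le4\kappa.$$
The oracle returns $v(\alpha)$, where $\alpha$ is the mean-zero random variable on $\{\alpha^-,\alpha^+\}$. It is unbiased, and its error is at most $6\kappa G=\rho G/2$.

**Lemma 6.** *A single-sample step from a point $x$ of finite phase $b$ has the form*
$$x^+=x-\tau\nabla f(x)+Xu_{b+1},\qquad \frac{\ell}{2T}\le\tau G\le4\ell,$$
*where the last term is absent unless $x$ is noisy. If $x$ is noisy, there is a number $H\le4\ell$, determined by $x$, with*
$$\tau G\le2H,\qquad |X|\le2\kappa H,\qquad \mathbb E[X\mid x]\ge\theta H/32.$$

*Proof.* At a point that is not noisy, the claim follows from (3) and (4).

At a noisy point, let $\gamma^\pm=\gamma(s_je^{\pm\kappa})$ and $H=G\gamma^-$. The two outcomes give $\tau=\gamma^\pm(1+\alpha^\pm)$ and $X=-\gamma^\pm\alpha^\pm G/2$. The almost sure bounds follow from (3) and $\gamma^+\le\gamma^-$, because $1+\alpha^\pm$ and $G/(s_je^{\pm\kappa})$ lie in $[0.9,1.1]$. Finally,
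$$\mathbb E[X\mid x]=\frac G2\cdot\frac{\alpha^+|\alpha^-|}{\alpha^++|\alpha^-|}\,(\gamma^--\gamma^+)\ge\frac G2\cdot\frac\kappa8\cdot\gamma^-(1-e^{-\beta})\ge\frac{\theta H}{32}.\qquad∎$$

During phase $b$, coordinates in blocks $1,\dots,b$ do not increase, so the phase never decreases. Each step lowers every saturated coordinate of block $b$ by at least a fixed positive amount. Hence each finite phase ends. For the analysis, we let the iteration continue past time $T$.

Call a point *$(b,z)$-loaded* if it has phase $b$, all coordinates in block $b$ lie in $[z/2,z]$, and all later blocks are zero.

**Lemma 7.** *Start from a $(b,z)$-loaded point with $b<B$ and $z\ge64\ell$. With probability at least $1-\exp(-\sqrt Wz/(1024\ell))$, the first iterate outside phase $b$ is $(b+1,z')$-loaded for some $z'\ge3z$.*

*Proof.* Let the *clock* $S$ be the sum of the values $\tau$ since the start. Fix $j$ in the first half of $I_b$, and consider the window
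$$\frac{z}{8w_j}\le S\le\frac{z}{4w_j}.$$
The windows for different $j$ are disjoint.

*Every iterate in the window is noisy.* While $S\le z/(4w_j)$, each coordinate $k\ge j$ of block $b$ is at least $z/2-w_kS\ge\ell$. These coordinates are saturated, and the phase is still $b$. Thus
$$G^2\ge s_j^2-s_{bW+1}^2\ge(1-20^{-W})s_j^2\ge(1-\kappa/2)s_j^2,$$
where we used $W\ge\kappa^{-2}$.

Each coordinate $i<j$, including those in earlier blocks, starts at most at $z$. In the window, $S\ge2z/w_i$. By Lemma 2, its partial derivative is at most $e^2\max\{1,16w_j/z\}\le e^2s_j/m$. There are at most $m$ such coordinates, and all coordinates $k\ge j$ together contribute at most $s_j^2$ to $G^2$. Using $m\ge\kappa^{-2}$ and $\kappa\le1/96$, we get
$$G^2\le(1+e^4/m)s_j^2\le(1+\kappa)s_j^2.$$
Hence $|\log(G/s_j)|\le\kappa/2$.

*The noisy steps are long in total.* The last step that starts before the window has $G\ge w_j$, so it has $\tau\le4\ell/w_j\le z/(16w_j)$. The steps that start inside the window therefore advance the clock by at least $z/(16w_j)$. Each has $H\ge\tau w_j/2$, so their values $H$ sum to at least $z/32$. Summing over the $W/2$ windows, the noisy steps of the phase satisfy
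$$\sum H\ge Wz/64.$$

*The next block is loaded.* Apply Lemma 3 to $\mathbb E[X\mid x]-X$ over the noisy steps of the phase, with $\nu=2\kappa H$, $\lambda=1/(1024\ell)$ and $y=\sqrt Wz$. Note that $\lambda\nu^2/2\le\kappa^2H/128\le\theta H/64$. With the stated probability,
$$z':=\frac1{\sqrt W}\sum X\ \ge\ \frac{\theta}{64\sqrt W}\sum H-z\ \ge\ \Big(\frac{\theta\sqrt W}{2^{12}}-1\Big)z\ \ge\ 3z.$$

It remains to bound the effect of the gradient on block $b+1$. Some coordinate $k\in I_b$ is at least $\ell$ at the start of the last step of the phase, so it was saturated throughout. The final clock value therefore satisfies $w_kS\le z+4\ell\le2z$. The gradient terms lower each coordinate $i\in I_{b+1}$ by at most $w_iS\le z/8$. All these coordinates thus end in $[z'-z/8,z']\subseteq[z'/2,z']$, and $z'/2\ge\ell$. Later blocks stay at zero because $\psi_w(0)=0$. ∎

## D Proof of Theorem 1

We first construct an instance with $\|x_0-x^\star\|\le K/2$ and relative noise at most $\rho/2$ such that
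$$\mathbb P\big(G_t\ge e^m\text{ for all }t<T\big)\ge3/4. \tag{5}$$

**Short steps.** Suppose $s\gamma(s)\le\ell/T$ for some $s\in[e^m,e^{3m}]$. Take $f=\phi_s$, $x_0=2\ell$ and exact gradients. Then $x_t\ge\ell$ and $G_t=s$ for all $t\le T$.

**Long steps.** Suppose $s\gamma(s)\ge2\ell$ for some such $s$. Take $f(x)=\phi_s(x)+\phi_s(-x)$, $x_0=\ell$ and exact gradients. At each point at most one summand is nonzero, so $f$ is $(1,1)$-smooth. We get $x_1\le-\ell$ and $x_2=x_0$, so $G_t=s$ forever.

**All other rules.** Now (3) holds, and we use the instance of Appendix C. By Lemma 5,
$$\frac NW\ge2^{-29}\kappa^2N\beta^2=\Omega\Big(\min\Big\{\rho^6K,\frac{\rho^4K}D\Big\}\Big),$$
and $N/W=\Omega(\rho^6K)$ for regular rules. For other rules, $D\le\Lambda\le\rho^2\sqrt K$ gives $\rho^4K/D\ge\Lambda$. In both cases $N/W=\Omega(\Lambda)$, with a constant independent of $C$. For large $C$, we therefore have $B\ge\Lambda/C\ge\max\{1,\log T\}$.

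The initial point is $(1,z_1)$-loaded, and $\sqrt Wz_1=K/2\ge2048\ell$. Apply Lemma 7 to each phase in turn. Except with probability $\sum_{b\ge1}\exp(-2\cdot3^{b-1})<1/4$, the iteration reaches a $(B,z)$-loaded point with $z\ge3^{B-1}\cdot64\ell$.

From there, each step lowers a coordinate by at most $4\ell$. So phase $B$ lasts at least $(z/2-\ell)/(4\ell)\ge3^B\ge T$ steps. By (4), this proves (5).

**Arbitrary outputs.** Given an instance satisfying (5), add a coordinate $y$, initialized at zero, and define
$$F_\pm(x,y)=f(x)+\phi_{4K}(K/2\pm y).$$
Both functions satisfy Assumption 1, with minimizers $(x^\star,\mp K/2)$, and their dimension is at most $m+1\le K$. By (2), $\phi_{4K}(K/2)\ge4K\cdot K/4=K^2$. Hence every point has gap at least $K^2$ for at least one of the two functions.

For the $x$-coordinates, use the original oracle. Where $\|\nabla f(x)\|<e^m$, report $\partial_yF_\pm$ exactly. Elsewhere, independently report $12T\,\partial_yF_\pm$ with probability $1/(12T)$, and zero otherwise. This oracle is unbiased. By (2), the added error is at most $48KT\le\rho e^m/2$, so Assumption 2 holds with $\sigma=0$.

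Couple the runs on $F_+$ and $F_-$ using the same randomness. With probability at least $3/4-1/12=2/3$, the event in (5) holds for the original run and all $T$ reported $y$-derivatives are zero. The two runs then coincide, and so do their outputs. For at least one sign, the gap is therefore at least $K^2$ with probability at least $1/3$. In the original units this gap is $L_0R^2$. ∎

## E Lemmas for proving Theorem 2

In normalized units, and using $T\ge K^2$, the parameters satisfy
$$c\ge64,\qquad \sigma\le c/64,\qquad \eta c=h,\qquad \eta^2\sigma^2T\le h^2K^2.$$
Write $\xi_t=g_t-\nabla f(x_t)$.

**Lemma 8.** *Suppose that from a stopping time $s$ onward, $x_{t+1}=x_t-\gamma_tg_t$, where $\gamma_t\in[0,\eta]$ is determined before $g_t$ is drawn and $\gamma_tG_t\le2h$. With probability at least $1-e^{-\iota}$,*
$$\sum_{s\le t<T}\gamma_t\Delta_t\le2\|x_s-x^\star\|^2+K^2.$$

*Proof.* Let $a_t=\gamma_t\Delta_t$. Lemma 1(b) gives $\gamma_t^2G_t^2\le4\gamma_t(1+G_t)a_t\le12ha_t$. Set $e_t=x_t-x^\star$, $\tilde e_t=e_t-\gamma_t\nabla f(x_t)$ and $\zeta_t=\gamma_t\xi_t$. By convexity and Assumption 2,
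$$\|\tilde e_t\|^2\le\|e_t\|^2-(2-12h)a_t,\qquad \|\zeta_t\|^2\le2\eta^2\sigma^2+ha_t.$$
Apply Lemma 4 with $\omega=\iota$, and use $400\iota h^2\le1$. ∎

For the rest of this appendix, we consider single sampling with either rule, and write $\gamma_t=\gamma(\|g_t\|)$. We set $J=0$ for clipping. Both rules equal $\eta$ on $[0,c]$ and satisfy
$$e^{-J}\min\{\eta,h/s\}\le\gamma(s)\le\min\{\eta,h/s\}.$$

Let $t_*$ be the first time that $G_t<c/8$, continuing the iteration past $T$ if needed. For $t<t_*$, we have $\|\xi_t\|\le G_t/4$. Thus $p_t:=\gamma_tG_t$ lies in $[e^{-J}h/8,\,4h/3]$. Every step has length at most $h$, so Lemma 1(a) gives
$$\Delta_{t+1}\le\Delta_t-\tfrac34p_tG_t+2G_t\gamma_t^2\|g_t\|^2\le\Delta_t-\tfrac12p_tG_t\qquad(t<t_*). \tag{6}$$

**Lemma 9.** *There is a deterministic $\bar r$ with $K\le\bar r\le Ke^{O(1+\Lambda)}$ such that, with probability at least $1-e^{-\iota}$, we have $\|x_t-x^\star\|\le\bar r$ for all $t\le t_*$.*

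*Proof.* All steps in this proof are before $t_*$. Define
$$r_t=\sqrt{K^2+\|x_t-x^\star\|^2},\qquad v_t=\frac{x_t-x^\star}{r_t},\qquad \mu_t=\frac{\langle\nabla f(x_t),x_t-x^\star\rangle}{G_t}.$$
The *level* of step $t$ is $k(t)=\lfloor\log(8G_t/c)\rfloor\ge0$. Convexity and Lemma 1(c) give
$$\mu_t\ge\max\{\Delta_t/G_t,\ k(t)\}. \tag{7}$$
Concavity of the square root gives
$$r_{t+1}\le r_t-p_t\mu_t/r_t-\gamma_t\langle\xi_t,v_t\rangle+p_t^2/K. \tag{8}$$

*Bias at each level.* At level $k$, we have $\|\xi_t\|\le\varepsilon_kG_t$, where $\varepsilon_k=\rho+e^{-k}/8$. Both $G_t$ and $\|g_t\|$ lie in $U_k=[e^{k-1}c/8,\,e^{k+2}c/8]$.

Call level $k$ *flat* if $\gamma$ is constant on $U_k$, *normalized* if $\gamma(s)=h/s$ on $U_k$, and *rough* otherwise. Set
$$\theta_k=\frac1K+\begin{cases}0&\text{flat},\\ \varepsilon_k^2&\text{normalized},\\ \varepsilon_k&\text{rough}.\end{cases}$$

At a rough level, $|\gamma_t\langle\xi_t,v_t\rangle|\le p_t\varepsilon_k$. At the other levels, we replace $-\gamma_t\langle\xi_t,v_t\rangle$ by the martingale difference $Z_t=-\gamma(G_t)\langle\xi_t,v_t\rangle$. At a flat level this causes no error. At a normalized level, $|\gamma_t-\gamma(G_t)|\le\gamma_t\varepsilon_k$, so the error is at most $p_t\varepsilon_k^2$.

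Apply Lemma 3 to these $Z_t$, with $\nu_t=\gamma(G_t)G_t/4\le p_t$, $y=K$ and $\lambda=\iota/K$. Sum (8), using $r_0\le2K$ and $(1+\iota/2)p_t\le1$. With probability at least $1-e^{-\iota}$,
$$r_t\le3K+\sum_{s<t}p_s\big(\theta_{k(s)}-\mu_s/r_s\big)\qquad\text{for all }t\le t_*. \tag{9}$$
We work on this event.

*Growth at each level.* Call step $s$ *outward* if its summand in (9) is positive. Let $\mathcal O$ be the set of levels that have an outward step, and let $t_k$ be the first outward step at level $k\in\mathcal O$.

By (7), $\Delta_{t_k}\le\theta_kr_{t_k}G_{t_k}$. Every step $s$ at level $k$ has $G_s\ge G_{t_k}/e$. By (6), the values $p_s$ of all such steps from $t_k$ onward sum to at most $2e\theta_kr_{t_k}$. Hence (9) gives
$$r_t\le3K+6\sum_{k\in\mathcal O:\ t_k<t}\theta_k^2r_{t_k}.$$
Induction over the times $t_k$, in increasing order, yields
$$r_t\le3K\prod_{k\in\mathcal O}(1+6\theta_k^2). \tag{10}$$

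*Levels with outward steps.* For both rules, every level $k\ge n_0+4$ is normalized and satisfies
$$3K\theta_k\le3+6\rho^2K+Ke^{-2k}\le k.$$
Let $s$ be the very first outward step, if there is one. By (9), $r_s\le3K$. By (7), it follows that $k(s)<n_0+4$ and $\Delta_s\le6KG_s$.

Every later step has $G_t\le8\Delta_t\le48KG_s$, by Lemma 1(b) and (6). So every $k\in\mathcal O$ is at most $n_1:=n_0+\log K+9=O(K)$.

Let $N_{\rm norm}$ and $N_{\rm rough}$ count the normalized and rough levels up to $n_1$. Then
$$\sum_{k\in\mathcal O}\theta_k^2=O\big(1+\rho^4N_{\rm norm}+\rho^2N_{\rm rough}\big).$$

For clipping, $N_{\rm rough}\le4$ and $N_{\rm norm}=O(1+\rho^2K+\log K)$. Since $\rho^4\log K=O((\rho^6K)^{2/3})$, the sum is $O(1+\rho^6K)$.

The staircase rule has at most $n_0/J+2$ breakpoints, and each lies in at most four of the intervals $U_k$. Thus $N_{\rm rough}=O(1+n_0/J)$. Its normalized levels are at least $n_0$, so $N_{\rm norm}=O(1+\log K)$. The sum is therefore
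$$O\big(1+\rho^4K/J+\rho^2\log K\big)=O\big(1+\rho^2\sqrt K\big).$$
Substituting into (10) completes the proof. ∎

**Lemma 10.** *With probability at least $1-\delta/16$, we have $G_t\le c/2$ for all $t$ with $t_*\le t\le T$.*

*Proof.* If $G_t\le c/2$, then $\|\xi_t\|\le c$ and $\|g_t\|<c$, so the step size is $\eta$.

*Exact gradient descent does not increase the gradient norm.* Let $\|\nabla f(y)\|\le c/2$ and $y^+=y-\eta\nabla f(y)$. Lemma 1(a) gives $\|\nabla f(y^+)\|\le c$. With $d=\nabla f(y)-\nabla f(y^+)$, Lemma 1(d) gives $\langle d,\nabla f(y)\rangle\ge\|d\|^2/(4h)\ge\|d\|^2$. Hence $\|\nabla f(y^+)\|\le\|\nabla f(y)\|$.

*Comparison with exact gradient descent.* Fix $0\le s<t'\le T$, and suppose $G_s\le c/2$. Let $y_t$ be exact gradient descent with step size $\eta$, started from $y_s=x_s$. Set $d_t=\nabla f(x_t)-\nabla f(y_t)$ and $e_t=x_t-y_t$. Until $G_t$ first exceeds $c/2$, we have $e_{t+1}=e_t-\eta d_t-\eta\xi_t$, and Lemma 1(d) gives
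$$\|e_t-\eta d_t\|^2\le\|e_t\|^2-\frac{\eta}{4c}\|d_t\|^2.$$
Apply Lemma 4 to this process, frozen once $G_t$ exceeds $c/2$, with $\nu=\eta c$ and $\omega=2\iota$. Take a union bound over the at most $T^2$ pairs $(s,t')$. With probability at least $1-\delta/16$, every pair with $G_s,\dots,G_{t'-1}\le c/2$ satisfies
$$\sum_{t=s}^{t'-1}\|d_t\|^2\le1600\,\iota hc^2(t'-s). \tag{11}$$

*Halving.* On this event, suppose that $t'\le T$ is the first time after $t_*$ with $G_{t'}>c/2$. Take any $s\in[t_*,t')$. By (11), one of the last $\lceil(t'-s)/2\rceil$ indices before $t'$, say $s'$, has $\|d_{s'}\|\le57c\sqrt{\iota h}$. Since $\|\nabla f(y_{s'})\|\le G_s$, we get
$$G_{s'}\le G_s+57c\sqrt{\iota h},\qquad t'-s'\le\lceil(t'-s)/2\rceil.$$
Start from $s=t_*$ and repeat with $s'$ in place of $s$. After at most $\lceil\log_2T\rceil\le2\iota$ rounds, we reach $t'-1$. Thus
$$G_{t'-1}\le c/8+114c\sqrt{\iota^3h}\le c/4.$$
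The next step has length at most $h$. Lemma 1(a) gives $G_{t'}\le c/4+2hc<c/2$, a contradiction. ∎

## F Proof of Theorem 2

In each case we show that, with probability at least $1-\delta$,
$$|\mathcal T_2|\ge T/2\qquad\text{and}\qquad\sum_{t\in\mathcal T_2}\Delta_t\le e^{O(1+\Lambda)}K^2/\eta. \tag{12}$$
Jensen's inequality then proves the theorem, because
$$\frac{K^2}{\eta T}=O\Big(\iota^3\Big(\frac{K^2}T+\frac{\sigma K}{\sqrt T}\Big)\Big).$$

**Double sampling.** Let $\gamma_t=\gamma_{\rm clip}(\|g_t^c\|)$. If $G_t>2c$, then $\|g_t^c\|\ge G_t/2$. Hence $\gamma_tG_t\le2h$ always holds. By Lemma 8, with probability at least $1-\delta$, we have $\sum_{t<T}\gamma_t\Delta_t\le3K^2$.

If $t\notin\mathcal T_2$, then $G_t\ge c/2$ and $\|g_t^c\|\le2G_t$. Lemma 1(b) then gives $\gamma_t\Delta_t\ge h/16$. There are thus at most $48K^2/h\le T/2$ such steps. On $\mathcal T_2$ we have $\gamma_t=\eta$, and (12) follows.

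**Single sampling.** We work on the events of Lemmas 9 and 10. We also apply Lemma 8 from time $t_*$, with step size $\eta$ until $G_t$ first exceeds $c/2$ and zero afterward. The total failure probability is at most $2e^{-\iota}+\delta/16\le\delta$.

For $t<t_*$, convexity gives $G_t\ge\Delta_t/\bar r$. By (6),
$$\Delta_{t+1}\le\Big(1-\frac{e^{-J}h}{16\bar r}\Big)\Delta_t.$$
Moreover, $\Delta_0\le e^K$, and $\Delta_t\ge G_t/8\ge1$ for $t<t_*$. Since $J\le1+\Lambda$, the condition on $T$ gives
$$t_*\le1+16e^J\bar rK/h\le T/2.$$
By Lemma 10, every $t$ with $t_*\le t<T$ belongs to $\mathcal T_2$, so $|\mathcal T_2|\ge T/2$. By Lemma 8, the gaps of these iterates sum to at most $3\bar r^2/\eta$.

Finally, consider $t\in\mathcal T_2$ with $t<t_*$. Here $c/8\le G_t\le2c$, so $\Delta_t\le2c\bar r$. By (6), each such step lowers the gap by at least $\eta c^2/128$, and no step before $t_*$ raises it. There are therefore at most $256\bar r/(\eta c)$ such steps, and their gaps sum to at most $512\bar r^2/\eta$. Since $\bar r\le Ke^{O(1+\Lambda)}$, this proves (12). ∎
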